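# A Short Derivation of the Average Age of Information Under Elapsed-Service-Time-Aware Self-Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moltafet, Akar, Ulukus, Codreanu, and Yates recently obtained the average age of information (AoI) and peak AoI (PAoI) of independent Poisson sources that share a bufferless server. Service times are general, and an update can be preempted only by its own source, with a probability that depends on its elapsed service time. We give a shorter proof of their two theorems under the same moment conditions: the time an update spends in service has a finite mean for the PAoI, and a finite second moment for the AoI. The proof rests on one observation. When time is divided into independent and identically distributed slots, the age at the start of a slot contributes equally to the average AoI and the average PAoI, so their difference is determined by a single slot. Using this observation twice replaces the semi-Markov chain, the first-passage equations, and the random-sum variance calculation of the original derivation.

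**Index Terms:** Age of information, multi-source queues, peak age of information, preemption.

## I. Introduction

A remote monitor is only as useful as its data are recent. The age of information (AoI) is the time since the newest delivered update was generated [2], and the peak AoI (PAoI) is its value just before a delivery [3]. Both depend on how the server treats an update that arrives while another is in service; see the survey [4].

### A. Background and Related Work

For the multi-source M/G/1/1 queue, the work in [5] derives the moment generating functions (MGFs) of the AoI and PAoI when every arrival preempts an in-service update of its own source. The work in [6] allows a fixed preemption probability, and uses a semi-Markov chain and the transfer function of its graph. Preemption probabilities that vary with the elapsed service time are treated in [7] for one source and in [1] for any number of sources.

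The proof in [1] is the only one we know for the general model. It describes each update by a non-homogeneous absorbing Markov chain and splits the inter-delivery time into three parts. The preempted part is handled with random-sum moment formulas. The waiting part is handled by solving first- and second-moment first-passage equations on a semi-Markov chain.

Several ingredients of our argument have precedents.

- Grouping consecutive updates of one source into a service episode comes from [1]. An episode is a completion time under restart, whose moments are known [9].
- The work in [8] treats independent transmissions from randomly chosen sources, which is the structure of our cycles. It obtains the moments of the time between a source's transmissions by differentiating an MGF.
- Expressing both metrics through the ages at the delivery epochs of all sources is familiar from scheduling problems [10].
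- Decompositions of the age into independent terms appear in [11], [12].
- For stationary scheduling with unit slots, the discrete-time average and peak ages coincide [13]. Lemma 1 below is a counterpart for slots of random length.

### B. Motivation and Contributions

The formulas proved here are due to [1]. Most of the work there goes into the second moment of the inter-delivery time, which is complicated because many other services can fit between two deliveries of one source. We avoid analyzing this interval directly.

- We show that, for independent and identically distributed (i.i.d.) slots, the difference between the average AoI and the average PAoI can be read off one slot (Lemma 1). The resulting moment identity is equivalent to the classical one for geometric sums. Our contribution is its short proof through the age process and its use in place of the analysis in [1].
- We apply the lemma first to service attempts and then to idle–busy cycles. This proves both theorems of [1], under the same moment conditions, in a compact form. We then recover their original expressions term by term.

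### C. Organization

Section II gives the model and the results, and Section III proves them. Section IV contains two examples. Section V concludes.

## II. System Model and Main Results

Sources $1,\ldots,C$ generate updates as independent Poisson processes with rates $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$. They share one server without a buffer. A source-$j$ update needs a service time $S_j\in(0,\infty)$ with distribution function $F_j$. All service times are independent of each other and of the arrivals. We do not require $F_j$ to have a density.

### A. Packet Management Policy

An update that finds the server idle starts service at once. Suppose a source-$j$ update has been in service for time $x$. A source-$j$ arrival then replaces it with probability $p_j(x)$, by an independent coin toss, where $p_j:[0,\infty)\to[0,1]$ is measurable. All other arrivals to a busy server are lost.

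We call the stay of one update in the server an *attempt*, and denote its duration, or *lifetime*, by $T_j$. The attempt ends in preemption with probability $\varepsilon_j^p$ and in delivery with probability $\varepsilon_j^q=1-\varepsilon_j^p$. The lifetimes conditioned on these outcomes are $T_{p_j}$ and $T_{q_j}$. Lemma 2 gives their laws and shows that $\varepsilon_j^q>0$. If $\varepsilon_j^p=0$, terms containing $T_{p_j}$ are zero.

### B. AoI and PAoI

The AoI $\Delta_c(t)$ of source $c$ grows at unit rate. At each source-$c$ delivery it is reset to the lifetime of the delivered update, and the value just before the reset is a peak. Let $V_c$ be the time between consecutive source-$c$ deliveries.

We write $\mathbb E[\Delta_c]$ for the long-run time average of the AoI and $\mathbb E[\Phi_c]$ for the long-run average of its peaks. The proof shows that these limits exist almost surely. In the stationary ergodic setting of [1], they are the steady-state means. The initial state affects only the path before the first source-$c$ delivery, so we may start with an idle server.

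### C. Summary of the Main Results

For each source $j$, put

$$
u_j=\mathbb E[T_{q_j}],\qquad m_j=\frac{\mathbb E[T_j]}{\varepsilon_j^q},\qquad s_j=\frac{\mathbb E[T_j^2]}{\varepsilon_j^q}+2m_j(m_j-u_j), \tag{1}
$$

and let $\rho=\sum_j\lambda_jm_j$ and $\sigma=\sum_j\lambda_js_j$.

**Theorem 1 (Average PAoI).** *If $\mathbb E[T_j]<\infty$ for every $j$, then for every source $c$,*

$$
\mathbb E[\Phi_c]=u_c+\mathbb E[V_c],\qquad \mathbb E[V_c]=\frac{1+\rho}{\lambda_c}. \tag{2}
$$

**Theorem 2 (Average AoI).** *If $\mathbb E[T_j^2]<\infty$ for every $j$, then for every source $c$,*

$$
\mathbb E[\Delta_c]=u_c+\frac{\mathbb E[V_c^2]}{2\,\mathbb E[V_c]}=\mathbb E[\Phi_c]-m_c+\frac{\sigma}{2(1+\rho)}. \tag{3}
$$

The statements in [1] are phrased through the split $V_c=V_{w_c}+V_{p_c}+V_{q_c}$. Its terms are the wait until source $c$ takes the server, the total length of its preempted attempts, and the length of its successful attempt. Write $\kappa_j=\varepsilon_j^p/(1-\varepsilon_j^p)$.

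**Corollary 1 (The form given in [1]).** *Under the hypothesis of Theorem 1, $m_j=\kappa_j\mathbb E[T_{p_j}]+\mathbb E[T_{q_j}]$ and*

$$
\mathbb E[V_c]=\mathbb E[T_{q_c}]+\overline\eta_c+\kappa_c\mathbb E[T_{p_c}],\qquad 
\overline\eta_c:=\mathbb E[V_{w_c}]=\frac1{\lambda_c}\Big(1+\sum_{j\ne c}\lambda_jm_j\Big). \tag{4}
$$

*Under the hypothesis of Theorem 2, $\operatorname{Var}(V_c)$ is the sum of the variances of the three terms, $\operatorname{Var}(V_{q_c})=\operatorname{Var}(T_{q_c})$, and*

$$
\operatorname{Var}(V_{p_c})=\kappa_c\mathbb E[T_{p_c}^2]+\kappa_c^2\,\mathbb E[T_{p_c}]^2,\qquad
\mathbb E[V_{w_c}^2]=2\overline\eta_c^{\,2}+\sum_{j\ne c}\frac{\lambda_j}{\lambda_c}s_j. \tag{5}
$$

**Remark 1.** In [1], $V_{w_c}$ is also called $\eta_{0,c}$, and $m_j$ and $s_j$ are the first two moments of $\gamma_{j,C+1}$. The expression there for $\mathbb E[\eta_{0,c}^2]$ is longer than (5). Section III-D checks that they agree.

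## III. Derivation of the Average AoI and PAoI

We prove one lemma about sawtooth processes and apply it in two steps.

### A. The Gap Between AoI and PAoI

Let $(L_n,M_n,U_n)$, $n\ge1$, be i.i.d. copies of a triple $(L,M,U)$ satisfying

$$
L>0,\quad \mathbb E[L]<\infty,\quad 0\le U\le L,\quad M\in\{0,1\},\quad \theta:=\Pr(M=1)>0 .
$$

The three coordinates may depend on each other. Lay *slots* of lengths $L_1,L_2,\ldots$ end to end, and call slot $n$ *marked* if $M_n=1$. Consider a sawtooth that grows at unit rate and is reset to $U_n$ at the end of each marked slot $n$. Let $\overline\Delta$ be its long-run time average and $\overline\Phi$ the long-run average of its peaks.

Cutting after every marked slot groups the slots into *blocks*. Let $V$ be the length of a block. We use two textbook facts [14].

- **(F1)** The blocks are i.i.d., and $\mathbb E[V]=\mathbb E[L]/\theta$ by Wald's identity. The last slot of a block has the law of a slot conditioned on $M=1$, and is independent of the list of slots preceding it in the block.
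- **(F2)** If $(X_n)_{n\in\mathbb Z}$ is i.i.d. and $Y_n=f(X_n,X_{n-1},\ldots)\ge0$ with $f$ measurable, then $(Y_1+\cdots+Y_n)/n\to\mathbb E[Y_1]\in[0,\infty]$ almost surely. This is the ergodic theorem.

**Lemma 1.** *Both averages exist almost surely, and*

$$
\overline\Phi=\mathbb E[U\mid M=1]+\mathbb E[V], \tag{6}
$$

$$
\overline\Delta-\overline\Phi=\frac{\mathbb E[L^2]}{2\,\mathbb E[L]}-\mathbb E[L\mid M=1]=\frac{\mathbb E[V^2]}{2\,\mathbb E[V]}-\mathbb E[V], \tag{7}
$$

*where the common value in (7) may be $+\infty$.*

**Proof:** Every peak after the first is the previous reset value plus the length of a block. Hence (F1) and the law of large numbers give (6).

Extend the slots to an i.i.d. sequence indexed by $\mathbb Z$, and run the sawtooth from the infinite past. This alters it on $[0,\infty)$ only before the first reset. Let $Z_n$ be its value at the start of slot $n$. This value is almost surely finite and is a fixed function of the earlier slots, so it is independent of $(L_n,M_n)$.

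The area under the sawtooth in slot $n$ is $Z_nL_n+L_n^2/2$. If the slot is marked, its peak is $Z_n+L_n$. By (F2),

$$
\overline\Phi=\frac{\mathbb E[M(Z+L)]}{\mathbb E[M]}=\mathbb E[Z]+\mathbb E[L\mid M=1],\qquad
\overline\Delta=\frac{\mathbb E[ZL+L^2/2]}{\mathbb E[L]}=\mathbb E[Z]+\frac{\mathbb E[L^2]}{2\,\mathbb E[L]} .
$$

(It suffices to average up to slot ends, since area is monotone and the ratio of consecutive end times tends to one.) The first equation and (6) show that $\mathbb E[Z]<\infty$. Subtracting cancels $\mathbb E[Z]$ and gives the first equality in (7).

The same sawtooth is obtained by taking the blocks as slots, all of them marked. The equality just proved, applied to these slots, gives the last expression in (7). ∎

### B. Step 1: Lifetimes and Service Episodes

The lifetime is the outcome of a race between two independent clocks, as in [6] for constant $p_j$.

**Lemma 2.** *Let $h_j(x)=\exp\big(-\lambda_j\int_0^xp_j(t)\,dt\big)$. Then*

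$$
\begin{aligned}
\Pr(T_j\in dx,\ \text{delivery})&=h_j(x)\,dF_j(x),\\
\Pr(T_j\in dx,\ \text{preemption})&=\big(1-F_j(x)\big)h_j(x)\,\lambda_jp_j(x)\,dx .
\end{aligned} \tag{8}
$$

*In particular, $\varepsilon_j^q=\mathbb E[h_j(S_j)]>0$.*

**Proof:** By thinning, the arrivals that would preempt the update form a Poisson process of intensity $\lambda_jp_j(x)$, independent of $S_j$. Its first point $P\in(0,\infty]$ satisfies $\Pr(P>x)=h_j(x)$ and has no finite atoms. We have $T_j=\min(S_j,P)$, with delivery exactly when $S_j<P$. This gives (8). ∎

If $F_j$ has a density with hazard rate $q_j$, set $\pi_j=(1-F_j)h_j$. The two measures in (8) then have densities $\pi_jq_j$ and $\pi_j\lambda_jp_j$. Their total masses and normalizations are the probabilities and conditional densities used in [1].

Once source $j$ takes the server, it keeps it until one of its attempts succeeds. Let $B_j$ be the length of this *episode*. The attempts are i.i.d., because service times are independent and the Poisson processes start afresh at the beginning of each attempt.

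Apply Lemma 1 with attempts as slots, successful attempts marked, and $U=0$. The blocks are the episodes, so (F1) and (7) give

$$
\mathbb E[B_j]=m_j,\qquad \frac{\mathbb E[B_j^2]}{2m_j}-m_j=\frac{\mathbb E[T_j^2]}{2\,\mathbb E[T_j]}-u_j .
$$

Multiplying the second equation by $2m_j=2\mathbb E[T_j]/\varepsilon_j^q$ yields $\mathbb E[B_j^2]=s_j$. By (F1), the delivered update has mean lifetime $u_j$.

### C. Step 2: Average AoI and PAoI

Every delivery leaves the server idle, so time divides into i.i.d. *cycles*. A cycle consists of an exponential idle time $I$ of rate $\lambda$, followed by an episode of a source $J$. Here $\Pr(J=j)=\lambda_j/\lambda$, and both $J$ and the episode are independent of $I$.

Apply Lemma 1 with cycles as slots. Take $L=I+B_J$, mark the cycle when $J=c$, and let $U$ be the lifetime of the delivered update. The sawtooth is then $\Delta_c(t)$, and the block length is $V_c$. By Step 1,

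$$
\theta=\frac{\lambda_c}{\lambda},\qquad \mathbb E[L]=\frac{1+\rho}{\lambda},\qquad \mathbb E[U\mid M=1]=u_c .
$$

Thus (F1) and (6) give (2), which proves Theorem 1.

Next,

$$
\mathbb E[L\mid M=1]=\frac1\lambda+m_c,\qquad 
\mathbb E[L^2]=\frac{2}{\lambda^2}+\frac{2\rho}{\lambda^2}+\frac{\sigma}{\lambda}=\frac2\lambda\,\mathbb E[L]+\frac\sigma\lambda .
$$

On substitution into (7), the terms $1/\lambda$ cancel and

$$
\mathbb E[\Delta_c]-\mathbb E[\Phi_c]=\frac{\sigma}{2(1+\rho)}-m_c=\frac{\mathbb E[V_c^2]}{2\,\mathbb E[V_c]}-\mathbb E[V_c]. \tag{9}
$$

Together with (2), this is (3), which proves Theorem 2. ∎

### D. Recovering the Expressions of [1]

**Proof of Corollary 1:** The sum $V_{p_c}+V_{q_c}$ is the episode of the marked cycle. By (F1) for cycles, and since $I$ is independent of the episode, $V_{w_c}$ is independent of $(V_{p_c},V_{q_c})$. By (F1) for attempts, $V_{p_c}$ is independent of $V_{q_c}$, which is distributed as $T_{q_c}$. The three variances therefore add, and the remaining formulas follow by subtraction.

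Conditioning on the outcome of an attempt gives

$$
\mathbb E[T_j^r]/\varepsilon_j^q=\kappa_j\mathbb E[T_{p_j}^r]+\mathbb E[T_{q_j}^r],\qquad r=1,2 . \tag{10}
$$

The case $r=1$ is the formula for $m_j$. Then $\overline\eta_c=\mathbb E[V_c]-m_c$ and (2) give (4). The case $r=2$ and (1) give

$$
\operatorname{Var}(V_{p_c})=s_c-m_c^2-\operatorname{Var}(T_{q_c})=\kappa_c\mathbb E[T_{p_c}^2]+(m_c-u_c)^2,
$$

and $m_c-u_c=\kappa_c\mathbb E[T_{p_c}]$. Finally, (9) and (2) give $\mathbb E[V_c^2]=\sigma/\lambda_c+2\overline\eta_c\mathbb E[V_c]$. Hence

$$
\mathbb E[V_{w_c}^2]=\mathbb E[V_c^2]-2\overline\eta_cm_c-s_c=2\overline\eta_c^{\,2}+\frac{\sigma}{\lambda_c}-s_c ,
$$

which completes (5). ∎

Two expressions in [1] are written differently from ours. First, $\mathbb E[\gamma_{j,C+1}^2]$ is given there as

$$
\kappa_j\mathbb E[T_{p_j}^2]+2(m_j-u_j)^2+\mathbb E[T_{q_j}^2]+2(m_j-u_j)u_j ,
$$

which equals $s_j$ by (10). Second, [1, Eq. (51)] gives $\mathbb E[\eta_{0,c}^2]$ as $\sum_{j\ne c}\lambda_js_j/\lambda_c$ plus

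$$
\frac{2}{\lambda\lambda_c}+2\Big(\frac1\lambda+\overline\eta_c\Big)\sum_{j\ne c}\frac{\lambda_j}{\lambda_c}m_j+2\Big(\frac1{\lambda_c}-\frac1\lambda\Big)\overline\eta_c .
$$

By (4), the sum in this display is $\overline\eta_c-1/\lambda_c$. The display therefore reduces to $2\overline\eta_c^{\,2}$, in agreement with (5).

## IV. Examples

### A. Single-Source Case

Let $C=1$ and drop the subscripts. Without preemption, $T=S$, so for $\mathbb E[S^2]<\infty$ equation (3) becomes

$$
\mathbb E[\Delta]=\frac1\lambda+\mathbb E[S]+\frac{\lambda\,\mathbb E[S^2]}{2(1+\lambda\,\mathbb E[S])}.
$$

With $p\equiv1$, Lemma 2 gives $\varepsilon^q=\mathbb E[e^{-\lambda S}]$, $\mathbb E[T]=(1-\varepsilon^q)/\lambda$, and $\mathbb E[T^2]=2\varepsilon^q(m-u)/\lambda$. Thus $s=2(m-u)\mathbb E[V]$, and (3) reduces to the known value

$$
\mathbb E[\Delta]=\mathbb E[V]=\frac{1}{\lambda\,\mathbb E[e^{-\lambda S}]}.
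$$

For unit-mean Erlang-2 service and $\lambda=5$, these formulas give $1.825$ and $2.45$. Full preemption raises the AoI by $34.2\%$, matching [1, Table I].

### B. Multi-Source Case

Fix the arrival rates and let $H=\sum_c1/\lambda_c$. Under the hypothesis of Theorem 1, summing (2) gives

$$
\sum_c\mathbb E[\Phi_c]=H+\sum_j\big(u_j+H\lambda_jm_j\big).
$$

The $j$th summand involves no preemption rule other than $p_j$. When the rules can be chosen independently, minimizing the sum PAoI therefore splits into $C$ separate problems. The effect of source $j$ on the others is captured by the weight $H\lambda_j$ on its mean episode length.

## V. Conclusions

We reproved the average PAoI and AoI formulas of [1], assuming finite first and second lifetime moments, respectively. The average PAoI requires only first moments. The average AoI differs from it by a quantity that can be computed from any i.i.d. division of time in which resets occur at slot ends. Choosing attempts and idle–busy cycles as the slots removes the need for a first-passage analysis.

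## References

[1] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

[4] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1183–1210, 2021.

[5] M. Moltafet, M. Leinonen, and M. Codreanu, "Moment generating function of age of information in multisource M/G/1/1 queueing systems," *IEEE Trans. Commun.*, vol. 70, no. 10, pp. 6503–6516, 2022.

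[6] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "Multi-source M/G/1/1 queues with probabilistic preemption," arXiv:2512.03241, 2025.

[7] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

[8] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791, 2023.

[9] A. Pal and S. Reuveni, "First passage under restart," *Phys. Rev. Lett.*, vol. 118, 030603, 2017.

[10] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," arXiv:2001.09863, 2020.

[11] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," arXiv:1806.03487, 2018.

[12] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924, 2019.

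[13] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467, 2018.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
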